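\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Estimates at the Critical Exponential Rate for Integral Difference Equations in Various State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that the solutions of an Integral Difference Equation are $O(e^{(\sigma+\varepsilon)t})$ for every $\varepsilon>0$, where $\sigma$ is the supremum of the real parts of the characteristic roots. This holds in $L^p$, in the space of bounded Borel functions and in the space of functions of bounded variation. In this paper, we determine what can replace the factor $e^{\varepsilon t}$. For finitely many pointwise delays and a kernel in $L^q$, $1<q\le2$, a power of $t$ suffices. We compute the best exponent in terms of the state space, of $q$, of the rational rank of the delays and of the multiplicity of the roots near the line $\Re z=\sigma$. For kernels that are only integrable, no subexponential factor works for all equations, unless the state space is $L^2$.
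\end{abstract}

\section{Introduction}

Integral Difference Equations (IDEs) express the present value of a function through its past values, taken at pointwise delays and averaged against a kernel $N$. They govern the high-frequency behavior of neutral equations~\cite{HVL,Henry}, and they serve as models for one-dimensional hyperbolic systems, see~\cite{BC} and the references in~\cite{BAB}. The robustness of their stability with respect to the delays was recently studied in~\cite{CGM}. Depending on the application, the state is measured in an energy norm, in the supremum norm or in total variation, so it is useful to know how decay estimates depend on this choice.

Let $T(t)$ be the solution operator and let $\sigma$ be the supremum of the real parts of the characteristic roots. For continuous states, exponential stability is classically equivalent to $\sigma<0$~\cite[Chapter~9]{HVL}. Braun, Auriol and Brivadis~\cite[Theorem~6]{BAB} extended this criterion to the state spaces $V=L^p$, $B^\infty$ and $BV$, for summable pointwise terms and $N\in L^1$. Their estimate amounts to
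\begin{equation}\label{eq:margin}
\|T(t)\|_V\le C_\varepsilon e^{(\sigma+\varepsilon)t}\qquad\text{for every }\varepsilon>0 .
\end{equation}
It rests on an inversion theorem from~\cite[Chapter~4]{GLS}, which gives no information on $C_\varepsilon$. The authors point out that their result for delay differential equations needs no such margin~\cite[Remark~11]{BAB}. In Hilbert spaces, Riesz basis methods replace $e^{\varepsilon t}$ by a power of $t$ for several classes of neutral equations~\cite{RSR,MV,SP}. For pointwise delays, polynomial factors also arise from counting the terms of an explicit solution formula~\cite{CMS}. We are not aware of a sharp estimate for IDEs outside the Hilbert setting.

Our aim is to find the optimal substitute for $e^{\varepsilon t}$ in each of the state spaces of~\cite{BAB}. We first prove a quantitative form of~\eqref{eq:margin} for all the IDEs considered there (Theorem~\ref{thm:general}). Suppose next that there are finitely many delays, spanning a space of dimension $d\ge1$ over $\mathbb Q$, and that $N\in L^q$ with $1<q\le2$. Let $k$ be the largest number of roots found in arbitrarily small discs centered on the line $\Re z=\sigma$. We prove (Theorem~\ref{thm:poly}) that, for $t\ge1$,
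\begin{equation}\label{eq:alpha}
\|T(t)\|_V\le C\,t^{\alpha}e^{\sigma t},\qquad
\alpha=k-1+\Big|\frac12-\frac1p\Big|\max\Big\{d-1,\ \frac{\ell q}{q-1}\Big\}.
\end{equation}
Here $\ell=k$ if $d\ge2$, $\ell=\min\{k,2\}$ if $d=1$, and $p=\infty$ for $B^\infty$ and $BV$. For all $d$, $k$, $q$ and $V$, the exponent $\alpha$ cannot be lowered, even among scalar equations. For $N\in L^1$ and $V\ne L^2$, on the other hand, the factor $e^{\varepsilon t}$ cannot be replaced by any subexponential function fixed in advance (Theorem~\ref{thm:sharp}). The term $k-1$ is of the kind familiar from the Hilbert space theory. Our contribution is the second term of $\alpha$ and its optimality.

Several tools come from other contexts. Integrating by parts against a rational function of bounded degree is the method of LeVeque and Trefethen~\cite{LT} for the Kreiss matrix theorem. Splitting off a small remainder before inverting follows Newman's proof of Wiener's lemma~\cite{Newman}. The square-root bound on the splitting of a multiple root confined to a half-plane is known in eigenvalue perturbation theory~\cite{BO}. The exponent $|1/2-1/p|$ and the oscillatory integrals behind it occur for finite difference schemes~\cite{BTW}. Finally, the exponential growth of exponentials of real Fourier multipliers underlies~\cite{HKKR,Igari}.

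Sections~\ref{sec:notation} and~\ref{sec:prelim} contain the notation and reduce the problem to an estimate on a convolution kernel. The upper bounds are proved in Section~\ref{sec:main}, and their optimality in Section~\ref{sec:sharp}.

\section{Setting and notation}\label{sec:notation}

We write $\N=\{0,1,2,\dots\}$ and $\TT=\R/2\pi\Z$, with normalized Lebesgue measure. The exponent conjugate to $p$ is $p'$. Both the Euclidean norm of $\C^n$ and the induced matrix norm are written $|\cdot|$. On any interval, $V$ stands for one of the following spaces of $\C^n$-valued functions:
\begin{enumerate}
\item the Lebesgue space $L^p$, $1\le p\le\infty$;
\item the space $B^\infty$ of bounded Borel functions, with the supremum norm;
\item the space $BV$, normed by the supremum norm plus the total variation.
\end{enumerate}
In the last two cases we set $p=\infty$, and in all cases
\[
\theta=\theta(V):=\big|\tfrac12-\tfrac1p\big| .
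\]
Our equations have real coefficients, so restricting to real states changes operator norms by a factor at most $2$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, $C$ may depend on the equation, on $V$ and on $q$, and on nothing else.

For a matrix-valued measure $\eta$, we denote by $\|\eta\|_{\TV}$ its total variation and by $\hat\eta(z)=\int e^{-zs}\eta(ds)$ its Laplace transform. A function is identified with the measure of which it is the density. If $\eta$ has compact support, $\|\eta\|_{(p)}$ is the norm of $g\mapsto\eta*g$ on $L^p(\R)$. Plancherel's theorem, duality and the Riesz--Thorin theorem give
\begin{gather}
\|\eta\|_{(2)}=\sup_{\xi\in\R}|\hat\eta(i\xi)|,\qquad
\|\eta\|_{(\infty)}\asymp\|\eta\|_{\TV},\qquad
\|\eta\|_{(p)}\asymp\|\eta\|_{(p')},\label{eq:conv}\\
\|\eta\|_{(p)}\lesssim\|\eta\|_{(2)}^{1-2\theta}\,\|\eta\|_{\TV}^{2\theta}.\label{eq:interp}
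\end{gather}
If $\eta$ is carried by $L$ points, the Cauchy--Schwarz inequality and Parseval's identity for exponential sums give
\begin{equation}\label{eq:CS}
\|\eta\|_{\TV}\lesssim L^{1/2}\|\eta\|_{(2)} .
\end{equation}
The constants in \eqref{eq:conv}--\eqref{eq:CS} depend only on $n$.

For a matrix function $F$ holomorphic near the half-plane $\{\Re z\ge x\}$, we set
\[
[F]_x:=\sup_{\Re z\ge x}|F(z)|+\sup_{y\in\R}\int_y^{y+1}|F'(x+iv)|\,dv .
\]
This norm is submultiplicative, invariant under vertical translations, and lower semicontinuous under pointwise convergence of $F$ and $F'$. By the Neumann series,
\begin{equation}\label{eq:neumann}
[F^{-1}]_x[G]_x\le\tfrac12\quad\Longrightarrow\quad[(F+G)^{-1}]_x\le2[F^{-1}]_x .
\end{equation}

\section{The IDE under study and preliminary results}\label{sec:prelim}

In this section, we recall how the IDE is solved and compare its solution operator with a convolution. Given $X_0\in V([-\tau_*,0])$, the equation is
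\begin{equation}\label{eq:IDE}
\begin{cases}
X(t)+\sum_{j\ge1}A_jX(t-\tau_j)+\int_0^{\tau_*}N(s)X(t-s)\,ds=0,&t>0,\\[3pt]
X(t)=X_0(t),&-\tau_*\le t\le0 .
\end{cases}
\end{equation}
Solutions are locally in $V$. They satisfy~\eqref{eq:IDE} almost everywhere if $V=L^p$, and everywhere otherwise. The following hypothesis is always in force. It covers the IDEs of~\cite{BAB}.

\begin{assum}\label{ass}
The matrices $A_j\in\R^{n\times n}$ satisfy $\sum_j|A_j|<\infty$, the delays $\tau_j$ lie in $(0,\tau_*]$, and $N\in L^1((0,\tau_*),\R^{n\times n})$.
\end{assum}

Put $\mu=\sum_jA_j\delta_{\tau_j}+N$ and $\kappa=I\delta_0+\mu$. Choose $x_0\ge1$ with $\int e^{-x_0s}|\mu|(ds)\le1/2$. The series $r=\sum_{j\ge0}(-\mu)^{*j}$ converges in total variation with the weight $e^{-x_0s}$, and $r*\kappa=\kappa*r=I\delta_0$. We call $r$ the \emph{fundamental measure}. The next statement is essentially~\cite[Proposition~2]{BAB}.

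\begin{prop}\label{prop:wp}
Extend $X_0$ by zero and let $f=-\one_{(0,\infty)}(\mu*X_0)$. Then $X=X_0+r*f$ is the unique solution of~\eqref{eq:IDE}. The operators $T(t)X_0:=X(t+\cdot)|_{[-\tau_*,0]}$ form a semigroup on $V$, and their norms $\|T(t)\|_V$ are locally bounded in $t$.
\end{prop}
\begin{proof}
The function $f$ vanishes outside $(0,\tau_*]$, and $\|f\|_{V(\R)}\lesssim\|X_0\|_V$. Thus $r*f$ vanishes on $(-\infty,0]$, and $\kappa*X=\mu*X_0+f=0$ on $(0,\infty)$. The difference $Y$ of two solutions satisfies $Y=r*\kappa*Y=0$. The last assertion follows from uniqueness and from the local finiteness of $r$.
\end{proof}

Fix $\chi\in C^\infty(\R)$ equal to $1$ on $[-2\tau_*,0]$ and supported in $[-2\tau_*-1,1]$. Write $\chi_u=\chi(\cdot-u)$ and $t_*=2\tau_*+2$.

\begin{prop}\label{prop:loc}
We have
\[
\|T(t)\|_V\lesssim\|\chi_tr\|_{(p)}\quad(t>\tau_*),\qquad
\|\chi_{t+t_*}r\|_{(p)}\lesssim\|T(t)\|_V\quad(t\ge0).
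\]
In particular, $\|T(t+t_*)\|_{V_1}\lesssim\|T(t)\|_{V_2}$ whenever $\theta(V_1)=\theta(V_2)$.
\end{prop}
\begin{proof}
For $t>\tau_*$ we have $X=(\chi_tr)*f$ on $[t-\tau_*,t]$. Convolution by $\eta$ has norm at most $\|\eta\|_{\TV}$ on $B^\infty$ and on $BV$, so the first inequality follows in all cases.

For the second one, put $u=t+t_*$ and $\mathcal I=[t,u+1]$. Let first $V=L^p$, and let $g\in L^p$ be supported in $[-1,0]$. Then $r*g$ is a solution whose initial state has norm $\lesssim\|g\|_{L^p}$. Hence $\|r*g\|_{L^p(\mathcal I)}\lesssim\|T(t)\|_{L^p}\|g\|_{L^p}$. Write $\chi_u(s)=\int a_u(\xi)e^{i\xi s}d\xi$, where $\|a_u\|_{L^1}$ does not depend on $u$. The function
\[
\big((\chi_ur)*g\big)(s)=\int a_u(\xi)e^{i\xi s}\big(r*(e^{-i\xi\cdot}g)\big)(s)\,d\xi
\]
is supported in $\mathcal I$, so its norm is $\lesssim\|T(t)\|_{L^p}\|g\|_{L^p}$. A general $g$ is cut into pieces supported in unit intervals. The supports of their images have bounded overlap, which gives the inequality.

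The case $V=B^\infty$ follows from $\|T(t)\|_{L^\infty}\le\|T(t)\|_{B^\infty}$. For $V=BV$, take $v\in\C^n$ and $g(s)=e^{x_0s}\one_{s<0}\,v$. Then
\[
Y(s):=(r*g)(s)=e^{x_0s}\int_{(s,\infty)}e^{-x_0s'}r(ds')v
\]
is a solution whose initial state has $BV$ norm $\lesssim|v|$, and $r(ds)v=x_0Y(s)ds-dY(s)$. The total variation of $r$ on $[t+1,u+1]$ is therefore $\lesssim\|T(t)\|_{BV}$. The last assertion follows from~\eqref{eq:conv}.
\end{proof}

We end the section with a bound on the Fourier transform of a localized measure. Let $\phi(z)=\int\chi(s)e^{zs}ds$. This entire function and its derivatives decay rapidly in vertical strips.

\begin{lem}\label{lem:window}
Let $\eta$ be a measure on $\R_+$ whose Laplace transform $F$ converges absolutely in some right half-plane. Let $0<x\le1$, and suppose that $F$ extends holomorphically near $\{\Re z\ge x\}$ with $[F]_x<\infty$. Then, for all $u,\xi\in\R$,
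\begin{gather}
e^{i\xi u}\,\widehat{\chi_u\eta}(i\xi)=\frac1{2\pi i}\int_{\Re z=x}\phi(z-i\xi)e^{zu}F(z)\,dz,\label{eq:contour}\\
|\widehat{\chi_u\eta}(i\xi)|\lesssim\frac{e^{xu}}{1+|u|}\int_\R\frac{(|F|+|F'|)(x+iy)}{1+(y-\xi)^2}\,dy\lesssim\frac{e^{xu}}{1+|u|}\,[F]_x,\label{eq:window}
\end{gather}
with constants depending only on $\chi$.
\end{lem}
\begin{proof}
On a line of absolute convergence, \eqref{eq:contour} follows from Fourier inversion for $\chi$ and Fubini's theorem. Since $F$ is bounded, the line can be moved to $\Re z=x$. For~\eqref{eq:window}, estimate the integral directly if $|u|\le1$, and integrate by parts once if $|u|>1$.
\end{proof}

\section{Estimates at the critical rate for the IDE}\label{sec:main}

In this section, we prove the upper bounds. The idea is to control $\chi_tr$ in the norm $\|\cdot\|_{(2)}$ and in total variation, and then to interpolate. We first introduce the spectral quantities that enter the estimates.

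\begin{defn}[Spectral abscissa and critical multiplicity]
Let $\Delta=I+\hat\mu$. The \emph{roots} of~\eqref{eq:IDE} are the zeros of $\det\Delta$, counted with multiplicity, and the \emph{spectral abscissa} $\sigma$ is the supremum of their real parts. The \emph{critical multiplicity} $k$ is the largest integer such that, for every $\varepsilon>0$, some disc of radius $\varepsilon$ centered on the line $\Re z=\sigma$ contains at least $k$ roots. For $x>0$, we set
\[
M(x):=\sup_{\Re z\ge\sigma+x}|\Delta(z)^{-1}| .
\]
\end{defn}

If there is no root, then $\det\Delta\equiv1$ by Hadamard's theorem, $r$ has compact support, and $T(t)=0$ for large $t$. We exclude this case, so that $\sigma\in\R$. By the theorems of Montel and Hurwitz, $k$ is also the largest order of vanishing at $\sigma$ of a locally uniform limit of vertical translates of $\det\Delta$.

Replacing $X(t)$ by $e^{-\sigma t}X(t)$ replaces $\mu$ by $e^{-\sigma s}\mu$ and $\Delta$ by $\Delta(\cdot+\sigma)$. Multiplication by $e^{-\sigma s}$ is an isomorphism of $V([-\tau_*,0])$. In all proofs we may therefore assume that $\sigma=0$.

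\begin{lem}\label{lem:key}
The critical multiplicity is finite and at least $1$. For $0<x\le1$,
\[
1\le M(x)\lesssim x^{-k},\qquad[\Delta^{-1}]_{\sigma+x}\lesssim M(x).
\]
\end{lem}

The proof is given in Appendix~\ref{app}. For $m\in\N$, let $S_m=\N\tau_1+\dots+\N\tau_m$, with $S_0=\{0\}$, and let
\[
\mathcal N_m(t):=\sup_{u\le t}\#\big(S_m\cap[u,u+1]\big)\le\prod_{j\le m}\Big(1+\frac{t+1}{\tau_j}\Big).
\]
We can now state the general estimate.

\begin{thm}[Quantitative stability criterion]\label{thm:general}
Under Assumption~\ref{ass}, there exist $c,C>0$ with the following property. Let $0<x\le1$, and let $m\in\N$ and $N_2\in L^2((0,\tau_*),\R^{n\times n})$ satisfy
\begin{equation}\label{eq:small}
\sum_{j>m}|A_j|+\|N-N_2\|_{L^1}\le\frac c{M(x)} .
\end{equation}
Then, for all $t\ge1$,
\begin{equation}\label{eq:general}
e^{\sigma t}\le\|T(t)\|_V\le Ce^{(\sigma+x)t}\,\frac{M(x)}t\,\Big(\mathcal N_m(t)+M(x)^2\|N_2\|_{L^2}^2\Big)^{\theta(V)} .
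\end{equation}
\end{thm}

\begin{rem}\label{rem:general}
Condition~\eqref{eq:small} can be met for every $x$. Keeping $x$, $m$ and $N_2$ fixed, we recover~\eqref{eq:margin}, and hence~\cite[Theorem~6]{BAB}. Taking $x=1/t$, we obtain $\|T(t)\|_{L^2}\lesssim t^{k-1}e^{\sigma t}$ under Assumption~\ref{ass} alone.
\end{rem}

\begin{proof}
If $\lambda$ is a root, then $e^{\lambda t}$ is an eigenvalue of $T(t)$, which gives the lower bound. For the upper bound, assume $\sigma=0$ and write $M=M(x)$ and $[\cdot]=[\cdot]_x$. By Lemma~\ref{lem:key}, $[\Delta^{-1}]\le C_0M$. Lemma~\ref{lem:window} then gives
\begin{equation}\label{eq:L2}
\|\chi_tr\|_{(2)}\lesssim e^{xt}M/t .
\end{equation}
The range $1\le t\le\tau_*$ is covered by Proposition~\ref{prop:wp}. By Proposition~\ref{prop:loc} and~\eqref{eq:interp}, it thus suffices to prove
\begin{equation}\label{eq:TV}
\|\chi_tr\|_{\TV}\lesssim\frac{e^{xt}M}t\Big(\mathcal N_m(t)^{1/2}+M\|N_2\|_{L^2}\Big).
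\end{equation}

\emph{Step 1: two auxiliary equations.}
Write $\mu=\mu_0+\mu_1+N_2$ with $\mu_0=\sum_{j\le m}A_j\delta_{\tau_j}$, so that $\|\mu_1\|_{\TV}\le c/M$. Let $\Delta_0=I+\hat\mu_0$ and $\Delta_1=\Delta_0+\hat\mu_1$, and let $r_0$ and $r_1$ be the corresponding fundamental measures. Choose $c$ such that $2C_0(1+\tau_*)c\le1/2$. Since $[\hat\mu_1]\le(1+\tau_*)c/M$, \eqref{eq:neumann} shows that $F=\Delta-\hat\mu_1=\Delta_0+\hat N_2$ satisfies $[F^{-1}]\le2C_0M$.

Let $h\to\infty$ along a sequence such that $e^{ih\tau_j}\to1$ for all $j\le m$. By the Riemann--Lebesgue lemma, $F(\cdot+ih)\to\Delta_0$ and $F'(\cdot+ih)\to\Delta_0'$. As $F^{-1}$ is bounded, $\Delta_0$ is invertible for $\Re z\ge x$. Lower semicontinuity and a second use of~\eqref{eq:neumann} give
\[
[\Delta_0^{-1}]\le2C_0M,\qquad[\Delta_1^{-1}]\le4C_0M .
\]

\emph{Step 2: the measure $r_1$.}
We have $r_1=\sum_{j\ge0}(-1)^j(r_0*\mu_1)^{*j}*r_0$, with convergence in total variation for a sufficiently strong exponential weight. Write $\mu_1=H|\mu_1|$ with $|H(s)|=1$. Up to its sign, the term of index $j$ equals
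\[
\int\delta_{s_1+\dots+s_j}*\eta_{\mathbf s}\ |\mu_1|(ds_1)\cdots|\mu_1|(ds_j),\qquad
\eta_{\mathbf s}:=r_0H(s_1)*\dots*r_0H(s_j)*r_0 .
\]
The point is that $\eta_{\mathbf s}$ is carried by the semigroup $S_m$, whatever the value of $j$. Inequality~\eqref{eq:CS} is therefore needed only once in each term.

Put $u=t-s_1-\dots-s_j$. Then $u\le t$ and $t\le(1+|u|)(1+j\tau_*)$. The measure $\chi_u\eta_{\mathbf s}$ has $\lesssim\mathcal N_m(t)$ atoms, and $[\hat\eta_{\mathbf s}]\le(2C_0M)^{j+1}$. By~\eqref{eq:CS} and~\eqref{eq:window},
\[
\|\chi_u\eta_{\mathbf s}\|_{\TV}\lesssim\mathcal N_m(t)^{1/2}\,\frac{e^{xt}}t\,(1+j\tau_*)(2C_0M)^{j+1} .
\]
We integrate and sum over $j$, using $2C_0M\|\mu_1\|_{\TV}\le1/2$. This gives
\[
\|\chi_tr_1\|_{\TV}\lesssim\mathcal N_m(t)^{1/2}e^{xt}M/t .
\]

\emph{Step 3: the measure $r-r_1$.}
Its Laplace transform is $G=-\Delta^{-1}\hat N_2\Delta_1^{-1}$. For $l\in\Z$, let $e_l=\int_l^{l+1}(|\hat N_2|+|\hat N_2'|)(x+iy)\,dy$. Then $|\hat N_2(x+iy)|\le e_l$ for $l\le y\le l+1$, so
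\[
\int_l^{l+1}(|G|+|G'|)(x+iy)\,dy\lesssim M^2e_l .
\]
By Plancherel's theorem, $\sum_le_l^2\lesssim\|N_2\|_{L^2}^2$. The first inequality in~\eqref{eq:window} now shows that the Fourier transform of $\chi_t(r-r_1)$ has $L^2$ norm $\lesssim e^{xt}M^2\|N_2\|_{L^2}/t$. So $\chi_t(r-r_1)$ is an $L^2$ function supported in an interval of fixed length, and its $L^1$ norm obeys the same bound. Together with Step~2, this proves~\eqref{eq:TV}.
\end{proof}

We turn to the estimate without margin. The \emph{rank} of a finite family of delays is the dimension of its linear span over $\mathbb Q$.

\begin{thm}[Estimate at the critical rate]\label{thm:poly}
Suppose that~\eqref{eq:IDE} has finitely many delays, of rank $d\ge1$, and that $N\in L^q$ with $1<q\le2$. Let $\ell=k$ if $d\ge2$, and $\ell=\min\{k,2\}$ if $d=1$. Then, for $t\ge1$,
\[
\|T(t)\|_V\lesssim t^\alpha e^{\sigma t},\qquad\alpha=k-1+\theta(V)\max\{d-1,\ell q'\}.
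\]
If $N=0$, the estimate holds with the exponent $k-1+(d-1)\theta(V)$.
\end{thm}

\begin{proof}
Assume $\sigma=0$. We apply Theorem~\ref{thm:general} with $x=1/t$ and with $m$ equal to the number of delays. The group generated by the delays has a basis of $d$ elements. A point of $S_m\cap[0,t+1]$ is a sum of $O(t)$ delays, so its coordinates in this basis are $O(t)$. Once $d-1$ coordinates are fixed, a unit interval leaves $O(1)$ choices for the last one. Hence $\mathcal N_m(t)\lesssim t^{d-1}$, which settles the case $N=0$.

In general, take $N_2=N\one_{|N|\le\Lambda}$. Then
\[
\|N-N_2\|_{L^1}\le\Lambda^{1-q}\|N\|_{L^q}^q,\qquad\|N_2\|_{L^2}^2\le\Lambda^{2-q}\|N\|_{L^q}^q .
\]
If $\Lambda$ is a large multiple of $M(x)^{1/(q-1)}$, then~\eqref{eq:small} holds and $M(x)^2\|N_2\|_{L^2}^2\lesssim M(x)^{q'}\lesssim t^{kq'}$. This proves the theorem whenever $\ell=k$.

It remains to treat $d=1$ with $\ell=2$. After rescaling time, the delays are integers. By~\eqref{eq:L2}, \eqref{eq:interp}, Proposition~\ref{prop:loc} and the semigroup property, it suffices to show that, for integers $t\ge1$,
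\begin{equation}\label{eq:goal}
\|\chi_tr\|_{\TV}\lesssim t^\gamma,\qquad\gamma:=k-1+q' .
\end{equation}

\emph{Step 1: location of the roots.}
The matrix $\Delta_0=\Delta-\hat N$ is $2\pi i$-periodic. In vertical strips, $\hat N(z)\to0$ uniformly as $|\Im z|\to\infty$, and $|\det\Delta-\det\Delta_0|\lesssim|\hat N|$. By Hurwitz's theorem, $\det\Delta_0$ has no zero with $\Re z>0$, and its zeros $z_l$ on the imaginary axis, if any, have multiplicities $k_l\le k$. Choose $\delta\in(0,1]$ such that the discs $\mathcal D_l=\{|z-z_l|\le\delta\}$ are disjoint, $\det\Delta_0$ has no other zero with $\Re z\ge-\delta$, and no root of~\eqref{eq:IDE} has real part $-\delta$.

By Rouch\'e's theorem, for all but finitely many $l$ the disc $\mathcal D_l$ contains exactly $k_l$ roots $z_l+w$, all with $|w|<\delta/2$. We call them a cluster. Only finitely many roots with $\Re z>-\delta$ lie outside the clusters.

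Let $e_l=\max_{\mathcal D_l}|\hat N|$. The sub-mean value inequality and the Hausdorff--Young inequality give $\sum_le_l^{q'}<\infty$. For $j=1,2$ and $|z_l|$ large, summing over a cluster,
\[
\sum w^j=-\frac j{2\pi i}\oint_{\partial\mathcal D_l}(z-z_l)^{j-1}\log\frac{\det\Delta(z)}{\det\Delta_0(z)}\,dz=O(e_l).
\]
All the $w$ have $\Re w\le0$, so the case $j=1$ gives $\sum|\Re w|\lesssim e_l$. The case $j=2$ then gives $\sum(\Im w)^2=\sum(\Re w)^2-\Re\sum w^2\lesssim e_l$. After discarding finitely many clusters, we thus have
\begin{equation}\label{eq:sqrt}
|w|\lesssim e_l^{1/2}.
\end{equation}

\emph{Step 2: a residue formula.}
Let $\Psi_u(\xi)=e^{i\xi u}\widehat{\chi_ur}(i\xi)$. This is the Fourier transform of a translate of $\chi_ur$ supported in $\operatorname{supp}\chi$. Moving the line in~\eqref{eq:contour} to $\Re z=-\delta$, we get
\begin{equation}\label{eq:res}
\Psi_u(\xi)=\Psi_u^-(\xi)+\sum_{\Re\lambda>-\delta}\operatorname*{Res}_{z=\lambda}\ \phi(z-i\xi)e^{zu}\Delta(z)^{-1},
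\end{equation}
where $\Psi_u^-$ is the integral over the new line and the residues are grouped by clusters.

On that line, $\Delta^{-1}$ is bounded, $\Delta_0^{-1}$ is smooth and periodic, and $\hat N\in L^{q'}\cap L^\infty$. For an integer $J\ge q'/2$, the identity
\[
\Delta^{-1}=\sum_{0\le j<J}(-\Delta_0^{-1}\hat N)^j\Delta_0^{-1}+(-\Delta_0^{-1}\hat N)^J\Delta^{-1}
\]
shows that $y\mapsto\Delta(-\delta+iy)^{-1}$ is the Fourier transform of the sum $\eta$ of a finite measure and an $L^2$ function. Hence $\Psi_u^-$ is the Fourier transform of the translate by $-u$ of $\chi_ue^{-\delta s}\eta$. For $u\ge0$, this measure has total variation $O(1)$, and it is supported in $\operatorname{supp}\chi$.

\emph{Step 3: subtraction of an interpolation polynomial.}
Let $K=\lceil\gamma\rceil$. Let $H_t(\zeta)=\sum_jH_{t,j}\zeta^j$ be the Hermite polynomial which matches $\zeta^t$ and its first $K-1$ derivatives at the finitely many points $e^{z_l}$ (and $H_t=0$ if there are none). Its degree is bounded, and $H_{t,j}=O(t^{K-1})=O(t^\gamma)$.

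The function $g_t(z)=e^{tz}-H_t(e^z)$ vanishes to order at least $K$ at each $z_l$. For $\Re z\le0$, we have $|g_t^{(K-1)}|\lesssim t^{K-1}$ and $|g_t^{(K)}|\lesssim t^K$. For $j\le k-1$, $\Re w\le0$ and $|w|\le1$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
|g_t^{(j)}(z_l+w)|\lesssim\min\{t^{K-1}|w|^{K-1-j},\,t^K|w|^{K-j}\}\le t^\gamma|w|^{\gamma-j}\le t^\gamma|w|^{q'} .
\end{equation}
By~\eqref{eq:res},
\[
Z_t:=\Psi_t-\Psi_t^--\sum_jH_{t,j}(\Psi_j-\Psi_j^-)
\]
is the sum of the residues of $\phi(z-i\xi)g_t(z)\Delta(z)^{-1}$.

In a disc containing a cluster, write $\Delta(z)^{-1}=U_l(z)/\prod(z-z_l-w)$. By the maximum principle, $U_l$ is bounded in $\mathcal D_l$, uniformly in $l$. The contribution of the cluster is the divided difference of $\phi(\cdot-i\xi)g_tU_l$ at its $k_l$ roots. By the Hermite--Genocchi formula, it is bounded by the supremum of the derivative of order $k_l-1$ on their convex hull. By Cauchy's estimates, \eqref{eq:sqrt} and~\eqref{eq:taylor}, it is
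\[
\lesssim\frac{t^\gamma e_l^{q'/2}}{1+(\xi-\Im z_l)^2}.
\]
The finitely many other roots contribute $O(t^\gamma/(1+\xi^2))$, since those on the imaginary axis have multiplicity at most $k$. As $\sum e_l^{q'}<\infty$, we obtain $\|Z_t\|_{L^2}\lesssim t^\gamma$.

By its definition, $Z_t$ is the Fourier transform of a measure supported in $\operatorname{supp}\chi$. This measure thus has total variation $\lesssim t^\gamma$. The same holds for the measure with transform $\Psi_t-Z_t$, by Step~2 and the bound on $H_{t,j}$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Optimality of the estimates}\label{sec:sharp}

In this section, we show that the exponents of Theorem~\ref{thm:poly} are the best possible, and that the theorem has no analogue for $q=1$ outside $L^2$. Each example works in all the state spaces at once.

\begin{thm}[Optimality]\label{thm:sharp}
Let $d,k\ge1$ be integers. Each of the following properties holds for some scalar IDE with finitely many delays of rank $d$, with $\sigma=0$ and with critical multiplicity $k$.
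\begin{enumerate}
\item[(i)] $N=0$, and $\|T(t)\|_V\asymp t^{k-1+(d-1)\theta(V)}$ for $t\ge1$ and every $V$.
\item[(ii)] For a prescribed $q\in(1,2]$, we have $N\in L^q$ and, for every $V$,
\[
\limsup_{t\to\infty}\frac{\log\|T(t)\|_V}{\log t}=\alpha .
\]
If $q=2$ and $d\ge2$, one can take $N\in L^\infty$.
\item[(iii)] For a prescribed nondecreasing function $\Omega\ge1$ with $\log\Omega(t)=o(t)$, we have $N\in L^1$ and, for every $V\neq L^2$,
\[
\limsup_{t\to\infty}\frac{\|T(t)\|_V}{\Omega(t)}=\infty .
\]
If $d\ge2$, one can also require all the roots to have negative real part.
\end{enumerate}
\end{thm}

\begin{rem}
Take $d=2$ and $k=1$ in (iii), and multiply $\mu$ by $e^{-\nu_0s}$ with $\nu_0>0$. All the roots then satisfy $\Re z<-\nu_0$, as in~\cite[Theorem~6]{BAB}. By Remark~\ref{rem:general}, the bound $\|T(t)\|_V\lesssim e^{-\nu_0t}$ holds for $V=L^2$. In every other state space, even the bound $\Omega(t)e^{-\nu_0t}$ fails.
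\end{rem}

By Proposition~\ref{prop:loc}, it is enough to prove each lower bound in $L^p$, either for all $p\le2$ or for all $p\ge2$. We fix rationally independent numbers $\beta_1,\dots,\beta_d\in(0,1)$, and we describe a scalar IDE by its characteristic function $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,(i)]
Let $\zeta_j=e^{-\beta_jz}$, $\beta=\beta_1+\dots+\beta_d$, and
\[
\Theta(\zeta)=\frac{2\zeta-1}{2-\zeta},\qquad
D(z)=\Big(1-\zeta_d\prod_{j<d}\Theta(\zeta_j)\Big)\prod_{j<d}\Big(1-\frac{\zeta_j}2\Big).
\]
This is a real polynomial in $\zeta_1,\dots,\zeta_d$ with constant term $1$, and $D(0)=0$. Since $|\Theta|\le1$ on the unit disc, $|D(z)|\ge2^{1-d}(1-e^{-\beta_d\Re z})$ for $\Re z>0$. This inequality passes to limits of vertical translates. So $D$ has spectral abscissa $0$ and critical multiplicity $1$. Our example is $\Delta=D^k$, with $\tau_*=k\beta$. The upper bound is given by Theorem~\ref{thm:poly}.

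By the same theorem, the semigroup of $D$ is bounded on $L^2(-\beta,0)$. Moreover $e^{-\beta z}D(-z)=-D(z)$, so its equation is invariant under time reversal. If $X$ satisfies this equation on $(t_0,t)$, it follows that
\begin{equation}\label{eq:reverse}
\|X\|_{L^2(t_0-\beta,t_0)}\lesssim\|X\|_{L^2(t-\beta,t)} .
\end{equation}

Let $a(l,m)$ be the coefficient of $\zeta^m$ in $(1-\zeta^2)\Theta(\zeta)^l$. We claim that
\begin{equation}\label{eq:vdc}
|a(l,m)|\le4\cdot8^l(2/3)^m,\qquad|a(l,m)|\lesssim(1+l)^{-1/2}.
\end{equation}
The first bound is Cauchy's estimate on $|\zeta|=3/2$. For the second, write $\Theta(e^{i\omega})=e^{i\varphi(\omega)}$, so that
\[
a(l,m)=\int_\TT(1-e^{2i\omega})e^{i(l\varphi(\omega)-m\omega)}d\omega,\qquad\varphi'(\omega)=\frac3{5-4\cos\omega}.
\]
The set where $2^{-j-1}<|\sin\omega|\le2^{-j}$ consists of at most four intervals. On each of them $|\varphi''|\asymp2^{-j}$, and $1-e^{2i\omega}$ has supremum and variation $O(2^{-j})$. By van der Corput's second derivative estimate~\cite[Chapter~VIII, \S1.2]{Stein}, this set contributes $O((l2^{-j})^{-1/2}2^{-j})$ when $l\ge1$. Summing over $j\ge0$ proves~\eqref{eq:vdc}.

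Let $\eta$ be the measure with an atom $\prod_{j<d}a(l,m_j)$ at each point $s=l\beta_d+\sum_{j<d}m_j\beta_j$, where $l,m_j\in\N$. These points are distinct. If all $m_j\le6l$, then $s\lesssim l$. Otherwise $s\lesssim\max m_j$, and the first bound in~\eqref{eq:vdc} makes the atom exponentially small in $s$. In both cases the atom at $s$ is $O((1+s)^{-(d-1)/2})$. Summing a geometric series, we also find
\[
D\hat\eta=\prod_{j<d}(1-\zeta_j^2)(1-\zeta_j/2).
\]

The atoms at the points $l\beta_d$ are nonzero, so we can fix $t_0>3\beta+1$ such that $t_0-\beta/2$ is an atom. Given $t>t_0$, let $X=\eta*\one_{[0,\varepsilon]}$, where $\varepsilon<\min\{1,\beta/2\}$ is smaller than all the gaps between the atoms in $[0,t]$. Then $X$ satisfies the equation of $D$ on $(t_0,\infty)$. By~\eqref{eq:reverse} and the bound on the atoms,
\[
\|X\|_{L^2(t-\beta,t)}^2\gtrsim\varepsilon,\qquad\|X\|_{L^\infty(t-\beta,t)}\lesssim t^{-(d-1)/2}.
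\]
For $p\le2$, the inequality $\|X\|_{L^2}^2\le\|X\|_{L^p}^p\|X\|_{L^\infty}^{2-p}$ gives $\|X\|_{L^p(t-\beta,t)}\gtrsim\varepsilon^{1/p}t^{(d-1)\theta}$.

Finally, let $Y(s)=s^{k-1}X(s)$. We have $\hat X=G/D$, where $G$ is the transform of a function supported in $[0,t_0]$. So $D^k\hat Y=\pm D^k(G/D)^{(k-1)}$ is a linear combination of products of one derivative of $G$ and $k-1$ derivatives of $D$, of orders $\ge0$. Hence $Y$ satisfies the equation of $D^k$ after the time $t_1=t_0+k\beta$. Its state at time $t_1$ has $L^p$ norm $\lesssim\varepsilon^{1/p}$. Thus $\|T(t-t_1)\|_{L^p}\gtrsim t^{k-1+(d-1)\theta}$ for $t>t_1$, as required.
\end{proof}

For (ii) and (iii), we start from another equation and move some of its roots. From now on, $\tau_*=k$ and
\[
D(z)=1+\frac1d\sum_{m=1}^de^{-\beta_mz}.
\]
By Kronecker's theorem, the limits of $D(\cdot+iy)$ as $|y|\to\infty$ are exactly the functions
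\begin{equation}\label{eq:hull}
1+\frac1d\sum_{m=1}^d\zeta_me^{-\beta_mz},\qquad|\zeta_m|=1 .
\end{equation}
Such a function vanishes at $0$ exactly when all $\zeta_m=-1$, and this zero is simple. If $d=1$, the zeros of $D$ lie on the imaginary axis and are more than $2\pi$ apart. If $d\ge2$, they have negative real parts by rational independence, and these real parts accumulate at $0$ by Hurwitz's theorem.

We call $\Phi$ \emph{admissible} if $\Phi=D^k+\hat N$, with $N$ real and bounded on $[0,\tau_*]$, and if $\Phi/D^k$ is a rational function. Let $\lambda$ be a zero of $D$, and let $\Gamma(\omega)=\sum_{|l|<2L}c_le^{il\omega}$ be a trigonometric polynomial. Below, $h\to\infty$ along a sequence such that $e^{ih\beta_m}\to1$ for all $m$. By Hurwitz's theorem, $D$ has zeros
\begin{equation}\label{eq:lambda}
\lambda_l=\lambda+i(l+2L)h+o(1),\qquad|l|<2L .
\end{equation}
With $\ell$ as in Theorem~\ref{thm:poly}, define
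\[
\Phi_h(z)=\Phi(z)\prod_{|l|<2L}\Big(1-\frac{c_l}{(z-\lambda_l)^\ell}\Big)\Big(1-\frac{\bar c_l}{(z-\bar\lambda_l)^\ell}\Big).
\]
This operation replaces $\ell$ of the zeros at $\lambda_l$ by the points $\lambda_l+w$ with $w^\ell=c_l$, and acts in the same way at the conjugate points. The next lemma bounds its cost.

\begin{lem}\label{lem:move}
Let $\Phi=D^k+\hat N$ be admissible. For large $h$, $\Phi_h=D^k+\hat N_h$ is admissible, and
\[
\limsup_{h\to\infty}\|N_h-N\|_{L^q}\le C_1\|\Gamma\|_{L^q(\TT)},\qquad1\le q\le\infty,
\]
where $C_1$ depends only on $D$ and $k$.
\end{lem}
\begin{proof}
For large $h$, the points $\lambda_l,\bar\lambda_l$ are distinct and avoid the poles of $\Phi/D^k$. So they are zeros of $\Phi$ of order at least $k$. Write $D^k=\hat\kappa_0$, $\kappa=\kappa_0+N$ and $g_\rho(s)=\one_{s\ge0}\,s^{\ell-1}e^{\rho s}/(\ell-1)!$. Expanding the product, we see that $\Phi_h-\Phi$ is the transform of a linear combination, with coefficients independent of $h$, of functions
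\[
\kappa*g_{\rho_1}*\dots*g_{\rho_m},\qquad m\ge1,
\]
where $\rho_1,\dots,\rho_m$ are distinct points among the $\lambda_l,\bar\lambda_l$. On $\R_+$, the convolution of the $g_\rho$ is a combination of functions $s^je^{\rho s}$ with $j<\ell$, and these solve the equation of $\Phi$. Each term therefore vanishes for $s>\tau_*$. The sum is real by symmetry, so $\Phi_h$ is admissible.

We now estimate the terms uniformly on $[0,\tau_*]$. An integration by parts gives $g_{\rho_1}*g_{\rho_2}=O(|\rho_1-\rho_2|^{-1})$, so the terms with $m\ge2$ tend to $0$. By the Riemann--Lebesgue lemma, which is uniform on compact subsets of $L^1$, $N*g_\rho\to0$. Finally, $e^{ihs}\to1$ at each atom $s$ of $\kappa_0$, so
\[
(\kappa_0*g_{\lambda_l})(s)=e^{i(l+2L)hs}(\kappa_0*g_\lambda)(s)+o(1).
\]
Since $\Re\lambda\le0$, the function $\kappa_0*g_\lambda$ is bounded independently of $\lambda$. Hence $|N_h(s)-N(s)|\le C|\Gamma(hs)|+o(1)$, and the conclusion follows by periodicity of $\Gamma$.
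\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,(ii) and (iii)]
If $d-1\ge\ell q'$, then (ii) follows from (i). In view of Theorem~\ref{thm:poly}, it is therefore enough, for (ii), to reach the exponent $k-1+\ell q'\theta$. We apply Lemma~\ref{lem:move} once for each integer $j\ge j_0$, where $j_0\ge4$ is large and depends only on $k$. Steps 1--3 describe one stage. Implicit constants depend only on $D$ and $k$, and we take $p\ge2$.

\emph{Step 1: a flat polynomial with a simple phase.}
Let $Q=2^j$ and $L=Q^J$, where $J$ will be chosen later. The Rudin--Shapiro polynomials~\cite{Rudin} provide, for each power of two $L'$, signs $\epsilon_m=\pm1$ such that $|\sum_{0\le m<L'}\epsilon_me^{im\omega}|\le\sqrt{2L'}$ for all $\omega$. Take $L'=Q/2$ and put
\[
P(\omega)=\prod_{\nu=0}^{J-1}\ \sum_{0\le m<Q/2}\epsilon_me^{imQ^\nu\omega}=\sum_{l\in\Lambda}b_le^{il\omega}.
\]
Here $\Lambda\subset[0,L)$ is the set of integers whose digits in base $Q$ are all less than $Q/2$. Thus
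\[
\#\Lambda=2^{-J}L,\qquad b_l=\pm1,\qquad\|P\|_{L^\infty}\le L^{1/2}.
\]
Let $u_0$ be a smooth real $Q$-periodic function equal to $(1-\epsilon_m)/2$ on $[m,m+\frac12]$ for $0\le m<Q/2$. Set $u(l)=\sum_{\nu=0}^{J-1}u_0(lQ^{-\nu})$ for $l\in\Z$. If $l\in\Lambda$ has digits $l_\nu$, then $lQ^{-\nu}\in[l_\nu,l_\nu+\frac12]$ modulo $Q$. Hence
\[
e^{\pm i\pi u(l)}=b_l\qquad(l\in\Lambda).
\]

Let $\mathcal B$ be the Banach algebra of sequences of Fourier coefficients of finite measures on $\TT$, normed by total variation. Multiplying Fourier coefficients by $v\in\mathcal B$ is an operator of norm at most $\|v\|_{\mathcal B}$ on every $L^q(\TT)$. Expanding $u_0$ in its Fourier series gives $\|u\|_{\mathcal B}\le UJ$, where $U$ depends only on $j$.

\emph{Step 2: the displacement of the roots.}
Let $0<a\le1/j$. If $d\ge2$, we require $a=-\Re\lambda$ for a zero $\lambda$ of $D$, which allows arbitrarily small values of $a$. If $d=1$, $\lambda$ is any zero of $D$. Let $t$ be the smallest number such that
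\[
at\ge j(1+\pi UJ),\qquad at\in(k-1)\tfrac\pi2+2\pi\Z .
\]
For fixed $j$, $at$ is of order $J$. Define
\[
w_l=\begin{cases}a+(i\pi u(l)-1)/t,&d\ge2,\\ ia+i\pi u(l)/t,&d=1.\end{cases}
\]
The sequence $(w_l)$ is within $a/j$ of the constant $a$ or $ia$ in $\mathcal B$. Therefore
\begin{equation}\label{eq:B}
\|(w_l)\|_{\mathcal B}\le2a,\qquad\|(1/w_l)\|_{\mathcal B}\le2/a .
\end{equation}
For $|l|<2L$, let $\psi_l=\min\{1,2-|l|/L\}$ and $c_l=\psi_lw_l^\ell$. The de la Vall\'ee Poussin kernel $\sum\psi_le^{il\omega}$ has $L^1$ norm at most $3$ and supremum $3L$. By~\eqref{eq:B},
\begin{equation}\label{eq:cost}
\|\Gamma\|_{L^q(\TT)}\le3(2a)^\ell L^{1/q'} .
\end{equation}

The new zeros are the points $\lambda_l+\psi_l^{1/\ell}\zeta w_l$ with $\zeta^\ell=1$, and their conjugates. If $d=1$, they lie on the imaginary axis, because $\ell\le2$. If $d\ge2$, then $\Re w_l=a-1/t$ and, for $j_0$ large,
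\begin{equation}\label{eq:other}
\Re(\zeta w_l)\le(1-c')a\qquad(\zeta^k=1,\ \zeta\ne1),
\end{equation}
where $c'>0$ depends only on $k$. In this case the new zeros have negative real parts for large $h$.

\emph{Step 3: a growing solution.}
For $c\ne0$, comparison of Taylor coefficients gives
\begin{equation}\label{eq:E}
E(c,s):=\sum_{m\ge0}\frac{c^ms^{k-1+\ell m}}{(k-1+\ell m)!}
=\frac1\ell\sum_{w^\ell=c}w^{1-k}e^{ws}-\sum_{1\le m\le(k-1)/\ell}\frac{c^{-m}s^{k-1-\ell m}}{(k-1-\ell m)!}.
\end{equation}
The last sum is empty if $\ell=k$, and it is a polynomial of degree less than $k-\ell$ otherwise. Hence
\[
X(s)=\sum_{l\in\Lambda}b_le^{\lambda_ls}E(c_l,s)
\]
solves every scalar IDE whose characteristic function has the same zeros as $\Phi_h$, with multiplicities, within distance $1$ of the $\lambda_l$. By~\eqref{eq:lambda}, as $h\to\infty$ we have $|X(s)|=|W(s,hs)|+o(1)$ uniformly on $[-\tau_*,t]$, where
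\[
W(s,\omega)=e^{s\Re\lambda}\sum_{l\in\Lambda}b_lE(c_l,s)e^{il\omega}.
\]
On $\Lambda$ we have $c_l=w_l^\ell$. The power series in~\eqref{eq:E} and~\eqref{eq:B} give
\begin{equation}\label{eq:in}
|W(s,\omega)|\lesssim\|P\|_{L^\infty}\le L^{1/2}\qquad(-\tau_*\le s\le0).
\end{equation}

Now let $t-\tau_*\le s\le t$ and $l\in\Lambda$. We claim that
\begin{equation}\label{eq:phase}
\frac{e^{s\Re\lambda}}\ell\sum_{w^\ell=c_l}w^{1-k}e^{ws}=c_*a^{1-k}\big(b_l+O(1/j)\big),
\end{equation}
with $c_*=1/(ke)$ if $d\ge2$ and $c_*=1$ if $d=1$. If $d\ge2$, the term $w=w_l$ gives the main part, since $e^{(w_l-a)t}=b_l/e$. The other terms are $O(a^{1-k}e^{-c'j})$ by~\eqref{eq:other}. If $d=1$ and $k=1$, the left side is $e^{w_ls}$, and $e^{w_lt}=b_l$. If $d=1$ and $k\ge2$, it is $|w_l|^{1-k}\cos(|w_l|s-(k-1)\pi/2)$, and the cosine equals $b_l$ at $s=t$. In each case, replacing $t$ by $s$ changes the bracket by $O(a)=O(1/j)$. This proves~\eqref{eq:phase}.

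Multiply~\eqref{eq:phase} by $b_le^{il\omega}$ and sum over $\Lambda$. If $|\omega|\le1/L$, then $\Re e^{il\omega}\ge\cos1$, so for $j_0$ large the result has real part $\gtrsim a^{1-k}2^{-J}L$. By~\eqref{eq:B}, the polynomial part of~\eqref{eq:E} contributes $O(t^{k-1}L^{1/2})$ to $W$. The ratio of this error to the main term is $O((at)^{k-1}2^{-J})$, because $j\ge4$. It is small as soon as $J\ge J_0(j)$, whatever the value of $a$. For such $J$,
\begin{equation}\label{eq:out}
|W(s,\omega)|\gtrsim a^{1-k}2^{-J}L\qquad(t-\tau_*\le s\le t,\ |\omega|\le1/L).
\end{equation}
As $h\to\infty$, the measure of the set of $s\in[t-\tau_*,t]$ with $\operatorname{dist}(hs,2\pi\Z)\le1/L$ tends to $\tau_*/(\pi L)$. Since $2^{-J}=L^{-1/j}$, \eqref{eq:in} and~\eqref{eq:out} give, for large $h$ and all $p\ge2$,
\begin{equation}\label{eq:lower}
\|T(t)\|_{L^p}\gtrsim a^{1-k}L^{\theta-1/j}
\end{equation}
for every IDE solved by $X$.

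\emph{Step 4: iteration.}
Let $1\le q\le\infty$, and suppose that the parameters of each stage satisfy $\|\Gamma\|_{L^q}\le2^{-j}$. Start from $D^k$ and apply Lemma~\ref{lem:move} for $j=j_0,j_0+1,\dots$ Before stage $j$, choose a radius $\varrho_j\ge j$ that exceeds by at least $2$ the previous radii and the moduli of all the points $\lambda_l$ already used. Then take $h$ so large that Steps 2 and 3 apply, that the kernel changes by at most $2C_12^{-j}$ in $L^q$, and that all the new points $\lambda_l$ have modulus greater than $\varrho_j+1$.

The kernels converge in $L^q$ to some $N$, and the characteristic functions converge locally uniformly to $\Delta=D^k+\hat N$. The zeros in $\{|z|<\varrho_j\}$ do not change from stage $j$ on. By Hurwitz's theorem, they are the zeros of $\Delta$ in that disc. So all the roots have $\Re z\le0$, with strict inequality if $d\ge2$, and~\eqref{eq:lower} holds at every stage for the limit IDE.

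If $d=1$, each zero of $D$ is used at most once and gives $k$ roots within distance $1$ of itself, so no root has multiplicity greater than $k$. For every $d$, the limits of $\Delta(\cdot+iy)$ as $|y|\to\infty$ are the $k$-th powers of the functions~\eqref{eq:hull}. Hence $\sigma=0$ and the critical multiplicity is $k$.

\emph{Step 5: choice of the parameters.}
For (ii), fix $j$ and let $J$ be the largest integer for which the right side of~\eqref{eq:cost} is at most $2^{-j}$. As $a\to0$, $J$ is of order $\log(1/a)$, and
\[
\log t\sim\log(1/a),\qquad\log L\sim\ell q'\log t .
\]
Choose $a$ so small that $J\ge J_0(j)$ and that both equivalences hold with relative error at most $1/j$. The times $t=t_j$ tend to infinity, and~\eqref{eq:lower} gives $\|T(t_j)\|_{L^p}\ge t_j^{k-1+\ell q'\theta-o(1)}$.

For (iii), take $q=1$. The right side of~\eqref{eq:cost} no longer depends on $J$, so we first fix $a$ with $3(2a)^\ell\le2^{-j}$. Then $t$ is of order $J$, and we can choose $J\ge J_0(j)$ with $2^J\ge j\Omega(t)$. If $p>2$, then $\theta\ge2/j$ for large $j$, and~\eqref{eq:lower} gives $\|T(t_j)\|_{L^p}\gtrsim L^{1/j}=2^J\ge j\Omega(t_j)$. The time shift in Proposition~\ref{prop:loc} is harmless, since $\Omega$ is nondecreasing.

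It remains to obtain a bounded kernel when $q=2$ and $d\ge2$. We replace the choices of Steps 1 and 2 as follows. Let $a=-\Re\lambda$ be small and $t=1/a$. Let $L$ be the largest power of two with $a^k\sqrt{2L}\le2^{-j}$, and let $P=\sum_{0\le l<L}b_le^{il\omega}$ be the Rudin--Shapiro polynomial of length $L$. Take $\Lambda=\{0,\dots,L-1\}$ and $\Gamma=(a/2)^kP$. Then $\|\Gamma\|_{L^\infty}\le2^{-j}$. The zeros move by at most $a/2$, so they stay in the open left half-plane for large $h$.

Let $E_+(s)$ and $E_-(s)$ collect the terms of even and odd index in the series of $E((a/2)^k,s)$. Then
\[
W(s,\omega)=e^{-as}\Big(E_+(s)P(\omega)+E_-(s)\sum_{0\le l<L}e^{il\omega}\Big).
\]
On $[-\tau_*,0]$ we have $|E_+|\lesssim1$ and $|E_-|\lesssim a^k\le L^{-1/2}$, so $|W|\lesssim L^{1/2}$. On $[t-\tau_*,t]$ we have $|E_+|\lesssim t^{k-1}\lesssim E_-$, so $|W|\gtrsim t^{k-1}L$ for $|\omega|\le1/L$ and small $a$. As in Step~3, $\|T(t)\|_{L^p}\gtrsim t^{k-1}L^\theta$. Since $\log L\sim2k\log t$ as $a\to0$, Step~4 with $q=\infty$ completes the proof.
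\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the exponential rate of an IDE is the same in all the state spaces of~\cite{BAB}, but the correction to this rate is not. For finitely many delays and a kernel in $L^q$, $1<q\le2$, we have shown that the correction is at most a power of $t$, and that the exponent in~\eqref{eq:alpha} is optimal within this class. For integrable kernels, the margin in~\eqref{eq:margin} cannot be replaced by a fixed subexponential factor, except in $L^2$. When $d\ge2$, assuming $N\in L^q$ with $q>2$ does not improve the exponent obtained for $q=2$. We have not determined the best exponent for $d=1$ and $q>2$.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app}

We first prove an auxiliary statement. It uses a compactness argument of the same kind as~\cite[Proposition~A.5]{CGM} and~\cite[Appendix~A]{BAB}. We assume $\sigma=0$ and write $f=\det\Delta$. Recall that $|\Delta(z)^{-1}|\le2$ for $\Re z\ge x_0$.

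\begin{prop}\label{prop:discs}
There exist $c>0$ and $K\in\N$ such that every point $iy$, $y\in\R$, is the center of a disc $\mathcal D_y$, with radius in $[x_0+2,x_0+3]$, which contains at most $K$ roots and on whose boundary $|f|\ge c$.
\end{prop}
\begin{proof}
The function $f$ is bounded in every right half-plane. By Montel's theorem, the closure $\mathcal H$ of $\{f(\cdot+iy):y\in\R\}$ under locally uniform convergence is compact. Each $g\in\mathcal H$ satisfies $|g(x_0)|\ge2^{-n}$, so it has no zero on some circle centered at $0$ with radius in $[x_0+2,x_0+3]$. On a neighborhood of $g$ in $\mathcal H$, the minimum modulus on this circle stays bounded below, and the number of zeros inside is constant by Rouch\'e's theorem. Finitely many such neighborhoods cover $\mathcal H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The definition of $\sigma$ and Proposition~\ref{prop:discs} give $1\le k\le K$. Since $\Delta(z)\to I$ as $\Re z\to+\infty$, we have $M(x)\ge1$.

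Choose $\varepsilon_0\in(0,1]$ such that no disc of radius $\varepsilon_0$ centered on the imaginary axis contains more than $k$ roots. Let $\lambda_j$ be the roots in $\mathcal D_y$. The maximum principle applied to $\prod_j(z-\lambda_j)/f(z)$ gives $|f(z)|\gtrsim\prod_j|z-\lambda_j|$ in $\mathcal D_y$. Let $z=x'+iy$ with $x\le x'\le x_0$. Since $\Re\lambda_j\le0$, we have $|z-\lambda_j|\ge\max\{x,|iy-\lambda_j|\}$. All the factors are thus at least $x$, and all but at most $k$ of them are at least $\varepsilon_0$. So $|f(z)|\gtrsim x^k$, and Cramer's rule gives $M(x)\lesssim x^{-k}$.

For the last estimate, write $\Delta^{-1}=H+R$ in $\mathcal D_y$, where
\[
H(z)=\frac1{2\pi i}\oint_{\partial\mathcal D_y}\frac{\Delta(\zeta)^{-1}}{\zeta-z}\,d\zeta
\]
and $R$ is the sum of the principal parts of $\Delta^{-1}$ in $\mathcal D_y$. On the segment $\{x+iv:y\le v\le y+1\}$, the functions $H$ and $H'$ are bounded uniformly in $x$ and $y$. Hence $|R|\lesssim M(x)$ there.

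Each entry of $R$ is a rational function of degree at most $K$. Along the segment, its real and imaginary parts are real rational functions of $v$ of degree at most $2K$. Such a function is either constant or takes each value at most $2K$ times, so its variation is at most $4K$ times its maximum modulus. Therefore
\[
\int_y^{y+1}|(\Delta^{-1})'(x+iv)|\,dv\lesssim M(x)
\]
uniformly in $y$, which gives $[\Delta^{-1}]_x\lesssim M(x)$.
\end{proof}

\end{document}
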